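# Sharp and Finite-Particle Error Bounds for Annealed Controlled Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed controlled sequential Monte Carlo learns the proposals of a particle filter by backward regressions along a sequence of temperatures. Fulop, Heng and Li (2022) bounded the Kullback–Leibler error of one refinement with infinitely many particles. Their bound is linear in the regression errors and exponential in the time horizon. Under their assumptions, we prove a smaller bound that is quadratic in small errors, and we show that it is sharp. We then analyze the complete algorithm with finitely many particles, making no assumption on the learned proposals. If the regressors have exponential tails and approximate the optimal policy well enough at each temperature, the final divergence is, to leading order, at most half the sum of the squared approximation errors. The constant one half is optimal. We also exhibit a model in which annealing reduces the cost of learning from exponential to polynomial.

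## 1. Introduction

Likelihood-based inference for non-linear dynamic economic models usually rests on particle filters (Fernández-Villaverde and Rubio-Ramírez, 2007). When observations are informative, these filters need proposals that anticipate future data. Such proposals can be learned by backward regressions (Richard and Zhang, 2007; Scharth and Kohn, 2016; Guarniero, Johansen and Lee, 2017), as in the controlled sequential Monte Carlo (SMC) method of Heng et al. (2020). Fulop, Heng and Li (2022), henceforth FHL, stabilize the regressions by raising an inverse temperature from zero to one. They call the result annealed controlled SMC (AC-SMC).

The main theorem of FHL bounds the Kullback–Leibler (KL) divergence between the smoothing distribution and the proposal obtained from one refinement. It concerns the infinite-particle limit, and its bound grows exponentially with the horizon $T$. It also assumes bounded density ratios for both the current and the refined policy. Annealing is meant to make these assumptions plausible, but it does not enter the theorem.

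This paper strengthens that result in three ways. First, we determine what the assumptions of FHL can deliver. Theorem 1 bounds the sum of both KL divergences by a quantity that is always smaller than theirs and is quadratic in small errors. Proposition 1 gives a matching example, so exponential growth is unavoidable under those assumptions.

The proof expresses the symmetrized divergence through the regression residuals. Related expressions are used by Hu et al. (2026) for generative flow networks and by Liu (2026) for residuals of one sign. Hao, Jiang and Qiu (2026) obtain a quadratic bound involving products of likelihood ratios for tabular Q-learning.

Second, and this is our main result, Theorem 2 covers every iteration of AC-SMC with a polynomial number of particles. If $a_t$ is the best $L^2$ error with which the regressors approximate the optimal log-policy at time $t$, the leading term of the KL bound is $\frac12\sum_t a_t^2$. Errors are therefore not amplified over time or across temperatures. The theorem also bounds the error of the likelihood estimator. It needs neither bounded density ratios nor approximate closure of the function classes under the dynamic programming recursion. It requires instead a tail condition and small approximation errors, so its hypotheses and those of FHL are not nested.

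The closest result is due to van der Laan and Kallus (2026). For discounted control with finitely many actions, they show that reweighted soft fitted Q-iteration contracts near the optimum, and that annealing keeps the iterates in the contraction region. We follow the same continuation principle. They allow non-parametric classes, but use bounded functions and independent batches. Their approximation error is measured in the supremum norm and multiplied by $2/(1-\bar\rho)$, where $\bar\rho<1$ is a contraction modulus. Our setting need not have any contraction, the functions are unbounded, and all regressions at one temperature share one interacting particle system.

That projection errors add in squares under the chain's own law is an idea of Tsitsiklis and Van Roy (2001). Here that law is the unknown smoothing distribution, and we show that their argument survives the use of learned particles in its place. Within the SMC literature, Heng et al. (2020) give bounds involving stability constants, together with limit theorems. Zhu and Lu (2026) treat a given policy whose Bellman errors are uniformly of order $1/T$.

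Third, we verify our conditions in two models. In one, a fixed number of temperatures suffices for every horizon. In the other, AC-SMC succeeds at polynomial cost, while controlled SMC without annealing fails unless its cost is exponential.

Section 2 fixes the model. Section 3 recalls the algorithm and states the two theorems. Section 4 contains the applications and Section 5 concludes. The proofs are in the Appendix.

## 2. State-space representation

Consider a latent Markov chain $(s_t)_{t=0}^T$ in $\mathbb R^d$ with initial law $q_0$, possibly degenerate transitions $q_t$, and path law $q$. Write $x_0=s_0$ and $x_t=(s_{t-1},s_t)$. The observation $y_t$ has density $g(y_t|x_t)\in(0,\infty)$. Data and parameters are held fixed.

At inverse temperature $\lambda\in[0,1]$, let $w_0=1$ and $w_t(x_t)=g(y_t|x_t)^\lambda$. The likelihood, assumed finite, and the smoothing distribution are
$$Z=\int\prod_{t=0}^T w_t(x_t)\,q(ds_{0:T}),\qquad \pi(ds_{0:T})=\frac1Z\prod_{t=0}^T w_t(x_t)\,q(ds_{0:T}).\tag{1}$$
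Let $\xi_t$ be the law of $x_t$ under $\pi$. Null sets do not depend on $\lambda$, and we identify functions that agree almost everywhere. Theorem 1 holds for any representation (1) with a Markov law $q$ and positive weights.

## 3. Likelihood estimation

### 3.1. Controlled sequential Monte Carlo

A policy $\psi$ is a sequence of positive functions $\psi_t(x_t)$ whose conditional expectations $q_t(\psi_t)$ are almost everywhere finite. It defines proposals and weights
$$q_t^\psi=\frac{q_t\,\psi_t}{q_t(\psi_t)},\qquad w_t^\psi=\frac{w_t\,q_{t+1}(\psi_{t+1})}{\psi_t}.\tag{2}$$
Here $q_{T+1}(\psi_{T+1})=1$, and $w_0^\psi$ carries the extra factor $q_0(\psi_0)$. We write $q^\psi$ for the path law of these proposals. The optimal policy solves $\psi_t^*=w_t\,q_{t+1}(\psi_{t+1}^*)$, and its proposals $q_t^*$ are the transitions of $\pi$.

Controlled SMC first draws $N$ independent states from $q_0^\psi$. At time $t\ge1$, it draws $N$ conditionally independent pairs $x_t^{(n)}$. Each is obtained by choosing an ancestor with probability proportional to $w_{t-1}^\psi$ and moving it with $q_t^\psi$. If $\nu_t^{\psi,N}$ is the empirical measure at time $t$, the likelihood estimator is $\hat Z=\prod_t\nu_t^{\psi,N}(w_t^\psi)$.

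The infinite-particle counterpart $\nu_t^\psi$ is the law of $x_t$ under the normalization of $q^\psi(ds_{0:t})\prod_{k<t}w_k^\psi$. By telescoping, this measure is proportional to $q(ds_{0:t})\,\psi_t\prod_{k<t}w_k$. Consequently,
$$\frac{d\nu_t^\psi}{d\xi_t}\propto\frac{\psi_t}{\psi_t^*},\qquad Z=\prod_{t=0}^T\nu_t^\psi(w_t^\psi).\tag{3}$$

### 3.2. Policy refinement and annealing

Let $\mathbb L_t$ be a linear space of functions of $x_t$. A refinement replaces $\psi$ by $\psi\cdot\phi$. For $t=T,\dots,0$, the function $\log\phi_t$ is the least squares fit in $\mathbb L_t$ of
$$\log\{w_t^\psi\,q_{t+1}^\psi(\phi_{t+1})\}.\tag{4}$$
If $\mathbb L_t$ contains $\log\psi_t$ and the constants, then $\log(\psi_t\phi_t)$ is, up to an irrelevant constant, the fit of
$$\log w_t+\log q_{t+1}(\psi_{t+1}\phi_{t+1}).\tag{5}$$

AC-SMC (FHL, Algorithm 3) uses a schedule $0=\lambda_0<\dots<\lambda_I\le1$. It starts by running SMC at $\lambda_0$ with $\psi^{(0)}=1$. At iteration $i$, it refines $\psi^{(i-1)}$ using the weights at $\lambda_i$ and the particles of the preceding run. It then runs controlled SMC at $\lambda_i$ with the new policy $\psi^{(i)}$.

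### 3.3. Analysis of a single refinement

In this subsection the fits are projections in $L^2(\nu_t^\psi)$. The following restates Assumptions 1 and 2 of FHL.

**Assumption 1.** For every $t$:

(i) $\mathbb L_t$ is closed in $L^2(\nu_t^\psi)$, and every function (4) with $\log\phi_{t+1}\in\mathbb L_{t+1}$ lies within distance $e_t$ of it (at time $T$, the only such function is $\log w_T^\psi$);

(ii) $d\xi_t/d\nu_t^\psi\le C_t$;

(iii) $dq_t^{\psi\cdot\phi}/dq_t^*\le M_t$ almost everywhere.

Solving the recursions in Theorem 1 of FHL and inserting them in their Proposition 1 gives
$$\mathrm{KL}(\pi\,|\,q^{\psi\cdot\phi})\le\sum_{t=0}^TC_te_t\sum_{k=0}^t(1+M_k\cdots M_t).\tag{6}$$
Define $L_t=M_0\cdots M_t$, the increasing function $\Lambda(x)=(x-1)/\log x$ with $\Lambda(1)=1$, and
$$J=\mathrm{KL}(\pi\,|\,q^{\psi\cdot\phi})+\mathrm{KL}(q^{\psi\cdot\phi}\,|\,\pi).$$

**Theorem 1.** *Under Assumption 1,*
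$$J\le\min\Bigg\{\Big(\sum_{t=0}^Te_t\sqrt{C_t\Lambda(L_t)}\Big)^2,\ \ \sum_{t=0}^Te_t\sqrt{C_t(L_t-1)}\Bigg\}.\tag{7}$$

Since $C_t\ge1$ and $\sqrt{L_t-1}\le L_t/2$, the second expression is at most half of the bound (6). Our proof does not use the recursions of FHL.

**Proposition 1.** *Let $T\ge1$, $\bar C\ge1$, $\bar e>0$ and $M_0,\dots,M_T\ge1$, with $L_T\ge2$. There is a two-state model satisfying Assumption 1 with these $M_t$, with $C_t=\bar C$, $e_T=\bar e$ and $e_t=0$ for $t<T$, in which $J$ is at least one sixth of the bound (7). If $\bar e\sqrt{\bar CL_T}\ge4\log L_T$, then also $\mathrm{KL}(\pi\,|\,q^{\psi\cdot\phi})\ge\bar e\sqrt{\bar CL_T}/4$.*

Take constant sequences $C_t=\bar C$, $e_t=\bar e$ and $M_t=M>1$. Up to factors depending only on $M$, the worst case of $J$ is then
$$\min\{\bar C\bar e^2M^T/T,\ \bar e\,\bar C^{1/2}M^{T/2}\},$$
whereas (6) has order $\bar e\,\bar CM^T$. In particular, Assumption 1 allows exponentially small regression errors to produce a divergence of order $T$.

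### 3.4. Analysis of the complete algorithm

We now let $N$ be finite. A superscript $(i)$ refers to the inverse temperature $\lambda_i$.

**Assumption 2.** Each $\mathbb L_t$ is finite-dimensional and contains the constants. For all $i$ and $t$, the space $L^2(\xi_t^{(i)})$ contains $\mathbb L_t$ and $\log\psi_t^{*(i)}$. Moreover, there is a constant $K$ such that
$$\xi_t^{(i)}\big(\exp(|u_t^{(i)}|/K)\big)\le2,$$
where the vector $u_t^{(i)}$ lists an orthonormal basis of $\mathbb L_t$ in $L^2(\xi_t^{(i)})$.

The Euclidean norm $|u_t^{(i)}|$ does not depend on the basis. For quadratic functions under Gaussian marginals, $K$ depends only on the dimension.

Let $\Pi_t^{(i)}$ be the orthogonal projection onto $\mathbb L_t$ in $L^2(\xi_t^{(i)})$. The approximation error and its two sizes are
$$d_t^{(i)}=\Pi_t^{(i)}\log\psi_t^{*(i)}-\log\psi_t^{*(i)},\qquad a_t^{(i)}=\|d_t^{(i)}\|_{L^2(\xi_t^{(i)})},\qquad b_t^{(i)}=\big\|e^{|d_t^{(i)}|}-1\big\|_{L^{64}(\xi_t^{(i)})}.$$
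We have not optimized the exponent 64. Put
$$b=\max_{i,t}b_t^{(i)},\qquad \Delta=\max_{i\ge1,\,t}\big\|d\xi_t^{(i-1)}/d\xi_t^{(i)}-1\big\|_{L^4(\xi_t^{(i)})}.$$
The step size $\Delta$ compares only marginals, so successive path laws may be far apart.

Finally, call $\tau$ a *memory bound* in either of two cases:

- $\tau=T+1$. This requires nothing of the model.
- $\tau=m^2/(1-\rho)$, where $m\ge1$ and $\rho\in[0,1)$ are such that, under every $\pi^{(i)}$ and for every $t$, square-integrable functions of $s_t$ and of $s_{t+m}$ have correlation at most $\rho$.

Lags $m>1$ accommodate degenerate transitions. All the quantities above are deterministic, and none refers to a learned policy.

**Theorem 2.** *Under Assumption 2, there is $c\in(0,1)$ depending only on $K$, with $1/c$ bounded by a polynomial in $K$, such that the following holds. Let $\tau$ be a memory bound, let $\epsilon,\delta\in(0,1)$, and suppose that*
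$$b\le\frac{c\,\epsilon}{\tau},\qquad\Delta\le\frac{c\,\epsilon}{\sqrt\tau},\qquad N\ge\frac{(I+1)(T+1)\,\tau^3}{c\,\epsilon^2\delta}.\tag{8}$$
*Then, with probability at least $1-\delta$, every step of AC-SMC is well defined and its output satisfies*
$$\mathrm{KL}\big(\pi^{(I)}\,|\,q^{\psi^{(I)}}\big)\le\frac12\sum_{t=0}^T\big(a_t^{(I)}\big)^2+\epsilon\sum_{t=0}^T\big(b_t^{(I)}\big)^2,\tag{9}$$
$$\Big(\frac{\hat Z^{(I)}}{Z^{(I)}}-1\Big)^2\le\frac{\tau}{c\,\delta N}\sum_{t=0}^T\big(b_t^{(I)}\big)^2.\tag{10}$$

Only the errors at the last temperature appear in (9) and (10). There is no additive Monte Carlo term, so the learned proposal is exact when the class is well specified at $\lambda_I$. For mixing models, the conditions on $b$ and $\Delta$ do not depend on $T$. Without mixing, errors of order $1/T$ are allowed and $N$ remains polynomial.

The constant $\frac12$ cannot be lowered. Take independent uniform signs $s_t$, observation densities proportional to $e^{\gamma s_t}$ at the observed data, and classes containing only the constants. Let $I=1$ and $\lambda_1=1$. Then $\tau=1$, both $b$ and $\Delta$ are $O(\gamma)$, and $a_t^2=\gamma^2(1-\tanh^2\gamma)$ for $t\ge1$. Every available policy has divergence $T(\gamma\tanh\gamma-\log\cosh\gamma)$, which is asymptotic to $\frac12\sum_ta_t^2$ as $\gamma\to0$.

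## 4. Applications

In both applications the state is scalar, $\mathbb L_t$ consists of the polynomials in $s_t$ of degree at most two, and $\lambda_i=i/I$.

### 4.1. A non-Gaussian model with a long horizon

Let $s_0=\varepsilon_0$ and $s_t=\alpha s_{t-1}+\varepsilon_t$, with $|\alpha|<1$ and independent standard normal shocks. Suppose that $g(y_t|x_t)=\exp(-\ell_t(s_t))$, where $\ell_t$ is twice continuously differentiable and
$$|\ell_t'(0)|\le\kappa_1,\qquad|\ell_t''-\kappa_2|\le\gamma\le\kappa_2.$$
The first condition corresponds to bounded observations, and $\gamma$ measures the departure from Gaussianity.

**Proposition 2.** *There are positive constants $\gamma_0,I_0,C_0$, depending only on $(\alpha,\kappa_1,\kappa_2)$, with the following property. For every $T\ge1$, if $\gamma\le\gamma_0$, $I=I_0$ and $N\ge C_0T/\delta$, then with probability at least $1-\delta$ the output at $\lambda=1$ satisfies*
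$$\mathrm{KL}\big(\pi\,|\,q^{\psi^{(I)}}\big)\le C_0\gamma^2T,\qquad(\hat Z/Z-1)^2\le C_0\gamma^2T/(\delta N).$$

### 4.2. A model that requires annealing

Let $T=1$, $s_0=0$ and $s_1\sim\mathcal N(0,1)$. For an integer $n$, write $[s]_n$ for $s$ clipped to $[-n,n]$, and set
$$\log g(y_1|s_1)=n^4s_1+n^2\zeta(s_1),\qquad\zeta(s)=[s]_n+[s-n^4-n^2]_n.$$

**Proposition 3.** *There is an absolute constant $C_0$ such that, for all large $n$:*

*(i) AC-SMC with $I=n^5$ and $N\ge C_0n^5/\delta$ has $\mathrm{KL}(\pi\,|\,q^{\psi^{(I)}})\le C_0/n^2$ with probability at least $1-\delta$;*

*(ii) controlled SMC started from $\psi^{(0)}=1$, with $N\ge3$ particles and any number $I\ge1$ of refinements at $\lambda=1$, has $\mathrm{KL}(\pi\,|\,q^{\psi^{(I)}})\ge n^4/4$ with probability at least $1-2NIe^{-n^2/2}$.*

## 5. Concluding remarks

Under the assumptions of FHL, the error of a refinement is quadratic in small residuals but can be exponential in the horizon. With light-tailed regressors and small approximation errors, annealing keeps the particles close to the smoothing marginals, and the squared errors then simply add.

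Theorem 2 concerns ordinary least squares and multinomial resampling, as in the general algorithm of FHL. It does not cover the ridge penalties in their implementation, and we have not verified its moment conditions for their two empirical models. We do not claim that the powers of $\tau$ in (8) are optimal.

# Appendix

## A. Proofs for a single refinement

**Proof of Theorem 1.** Let $r_t$ be the function (4) minus $\log\phi_t$. Assumption 1(i)–(ii) gives $\xi_t(r_t^2)\le C_te_t^2$. By (2), $r_t$ equals $\log w_t^{\psi\cdot\phi}$ up to a constant. Hence $\log(d\pi/dq^{\psi\cdot\phi})$ equals $\sum_tr_t$ up to a constant.

Let $R_t$ be the density, with respect to $\xi_t$, of the law of $x_t$ under $q^{\psi\cdot\phi}$. Assumption 1(iii) gives $R_t\le L_t$. Thus $r_t$ is integrable under both path laws, $J$ is finite, and
$$J=\sum_t\xi_t\big((1-R_t)r_t\big)\le\sum_te_t\sqrt{C_t\,\xi_t\big((R_t-1)^2\big)}.\tag{A.1}$$
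Since $\xi_t((R_t-1)^2)=\xi_t(R_t^2)-1\le L_t-1$, the second bound follows.

For the first, we compare integrands pointwise, a standard device for bounded density ratios (Sason and Verdú, 2016):
$$\xi_t\big((R_t-1)^2\big)\le\Lambda(L_t)\,\xi_t\big((R_t-1)\log R_t\big)\le\Lambda(L_t)J.$$
The last step is the data-processing inequality. Insert this in (A.1) and, if $J>0$, divide by $\sqrt J$. ∎

**Proof of Proposition 1.** Write $L=L_T$ and $z=\bar e\sqrt{\bar C}$. Choose
$$(\beta,p)=\begin{cases}(\log L,\ z^2/\log^2L)&\text{if }z\sqrt L\le\log L,\\(z\sqrt L,\ 1/L)&\text{otherwise.}\end{cases}$$
Set $v=p(e^\beta-1)$ and $\mu_{-1}=1+v$. In both cases, $p\beta^2=z^2$, $p\le1/L\le\frac12$ and $e^\beta\le L\mu_{-1}$. Define $\mu_t=\min(L_t\mu_{-1},e^\beta)$ for $t\ge0$, and $p_t=(\mu_t-1)/(e^\beta-1)$. Then $p=p_{-1}\le p_0\le\dots\le p_T=1$ and $\mu_t\le M_t\mu_{t-1}$.

Let $\pi$ be the chain on $\{0,1\}$ in which $0$ is absorbing and $\pi(s_t=1|s_{t-1}=1)=p_{t-1}/p_t$, with the convention $s_{-1}=1$. For $A=\{s_T=1\}$, we have $\pi(A)=p$ and $\pi(A|s_t=1)=p_t$.

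Let $dq/d\pi$ equal $1/\bar C$ on $A$ and $(1-p/\bar C)/(1-p)$ on $A^c$. This density depends only on $s_T$, so $q$ is Markov. Take $w_t=1$ for $t<T$ and $w_T\propto d\pi/dq$, scaled so that $w_T=e^{-\beta}$ on $A$. Take $\psi=1$. Then the $\nu_t^\psi$ are marginals of $q$, and Assumption 1(ii) holds with $C_t=\bar C$.

Let $\mathbb L_T$ be the span of $1_{A^c}$, and let $\mathbb L_t$ contain all functions for $t<T$. The terminal fit is $\phi_T=w_Te^{\beta1_A}$, with squared error $\beta^2p/\bar C=\bar e^2$. All other fits are exact, so $dq^\phi/d\pi=e^{\beta1_A}/(1+v)$. The conditional mean of $e^{\beta1_A}$ under $\pi$ is $\mu_t$ given $s_t=1$ and is $1$ given $s_t=0$. Therefore $dq_t^\phi/dq_t^*\le\mu_t/\mu_{t-1}\le M_t$.

Direct calculation gives
$$J=\beta(1-p)\frac v{1+v},\qquad\mathrm{KL}(\pi\,|\,q^\phi)=\log(1+v)-p\beta.$$
In the first case $v\le1$, so $J\ge\beta v/4=z^2\Lambda(L)/4$. In the second case $v\ge\frac12$, so $J\ge z\sqrt L/6$. In that case we also have $1+v\ge e^\beta/L$. Hence $\mathrm{KL}(\pi\,|\,q^\phi)\ge\beta/2-\log L$, which is at least $\beta/4$ when $\beta\ge4\log L$. ∎

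## B. Proofs for annealed controlled sequential Monte Carlo

### B.1. Notation and moment bounds

Throughout this section, $C$ denotes constants that depend only on $K$ and are bounded by a polynomial in $K$. We assume $b\le1$, as (8) implies.

Fix a temperature and drop its superscript. The symbols $E$ and $\|\cdot\|_p$ refer to a path drawn from $\pi$, with any fitted coefficients held fixed. We write $E_t$ for conditioning on $s_{0:t}$, with $E_{-1}=E$. The symbols $\mathbb E$ and $\mathbb P$ refer to the algorithm.

For $\log\psi_t\in\mathbb L_t$, define
$$h_t=\log\frac{\psi_t}{\psi_t^*}-E\log\frac{\psi_t}{\psi_t^*},\qquad\tilde h_t=h_t-E_{t-1}h_t,\qquad\sigma_t=b_t+\|h_t\|_2,\qquad G_t=\frac{e^{h_t}}{Ee^{h_t}}.$$
For $t>T$, set $h_t=0$ and $b_t=0$. Equations (2) and (3) give
$$\nu_t^\psi=G_t\,\xi_t,\qquad\frac{dq_t^\psi}{dq_t^*}=\frac{G_t}{E_{t-1}G_t},\qquad\bar w_t:=\frac{w_t^\psi}{\nu_t^\psi(w_t^\psi)}=\frac{E_tG_{t+1}}{G_t}.\tag{B.1}$$
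The following functions do not depend on the policy (we read $0/0$ as $0$):
$$B_t=|u_t|,\qquad Y_t=(d_t/b_t,\ u_t),\qquad H_t=e^{|d_t|+B_t/(64K)},\qquad W_{t-1}=2E_{t-1}(|Y_t|^3H_t)\,E_{t-1}H_t.$$
Set $Y_{T+1}=0$ and $W_T=0$. Assumption 2 and Hölder's inequality yield
$$\dim\mathbb L_t=EB_t^2\le2K^2,\qquad\|Y_t\|_{64}\le C,\qquad\|H_t\|_{32}\le4,\qquad\|W_t\|_{64/7}\le C.\tag{B.2}$$

**Lemma 1.** *If $\sigma_t\le1/(64K)$, then:*

*(i) $h_t=\theta_t^\top Y_t$ with $|\theta_t|\le\sigma_t$, and $e^{|h_t|}\le H_t$;*

*(ii) $\|G_t\|_{12}+\|1/G_t\|_{12}\le C$ and $\|G_t-1\|_{12}\le C\sigma_t$;*

*(iii) outside a null set that does not depend on $\theta_t$,*
$$\big|\log E_{t-1}e^{h_t}-E_{t-1}h_t-\tfrac12E_{t-1}\tilde h_t^2\big|\le\sigma_t^3W_{t-1}.$$

*Proof.* We have $h_t=d_t+\Pi_th_t$ and $\|\Pi_th_t\|_2\le\|h_t\|_2$, which gives (i). For (ii), use $1\le Ee^{h_t}\le4$, $|e^{h_t}-1|\le\sigma_t|Y_t|H_t$ and (B.2).

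For (iii), expand $r\mapsto\log E_{t-1}e^{rh_t}$ on $[0,1]$. Its third derivative is a third central moment under the tilted law. Its absolute value is therefore at most
$$\frac{8E_{t-1}(|h_t|^3e^{rh_t})}{E_{t-1}e^{rh_t}}\le8\sigma_t^3E_{t-1}(|Y_t|^3H_t)\,E_{t-1}H_t,$$
where we used $1/E_{t-1}e^{rh_t}\le E_{t-1}e^{-rh_t}$. Taylor's theorem concludes. ∎

### B.2. Particle approximation

The next lemma truncates the usual martingale decomposition (Del Moral, 2004) so that it applies to unbounded weights. Write $\nu_t=\nu_t^\psi$ and $\nu_t^N=\nu_t^{\psi,N}$.

**Lemma 2.** *Run controlled SMC with a fixed policy such that $\sigma_t\le1/(64K)$ for all $t$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C\tau(T+1)/N$ such that, for all $t$ and all $\varphi\in L^6(\xi_t)$,*
$$\mathbb E\big[1_\Omega(\nu_t^N(\varphi)-\nu_t(\varphi))^2\big]\le\frac{C\tau\|\varphi\|_6^2}N,\qquad\mathbb E\big[1_\Omega(\hat Z/Z-1)^2\big]\le\frac CN\sum_t\sigma_t^2.$$

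*Proof.* Put $Q_{k,t}\varphi=G_k^{-1}E_k(G_t\varphi)$ and $U_t=\prod_{k<t}\nu_k^N(\bar w_k)$. Given the earlier generations, $U_k$ is known and the particles at time $k$ are independent with a common law $\Phi_k$. Here $\Phi_0=\nu_0$ and, by (B.1),
$$U_k\Phi_k(\varphi)=U_{k-1}\nu_{k-1}^N(Q_{k-1,k}\varphi).$$
Iterating gives $\mathbb E[U_k\Phi_k(\varphi)]=\nu_k(\varphi)$ for $\varphi\ge0$. Telescoping gives
$$U_t\nu_t^N(\varphi)-\nu_t(\varphi)=\sum_{k=0}^tU_k(\nu_k^N-\Phi_k)(Q_{k,t}\varphi).\tag{B.3}$$

Let $A_t(\varphi)$ be this sum with its $k$th term multiplied by $1\{U_k\le2\}$. The terms are martingale differences. The conditional variance of the $k$th term is at most $2N^{-1}U_k\Phi_k((Q_{k,t}\varphi-\nu_t(\varphi))^2)$. Since $\nu_k(Q_{k,t}\varphi)=\nu_t(\varphi)$, we obtain
$$\mathbb EA_t(\varphi)^2\le\frac2N\sum_{k=0}^t\mathrm{Var}_{\nu_k}(Q_{k,t}\varphi).\tag{B.4}$$

Suppose that $\nu_t(\varphi)=0$ and put $F=G_t\varphi$, so that $EF=0$. Then
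$$\mathrm{Var}_{\nu_k}(Q_{k,t}\varphi)=E[G_k^{-1}(E_kF)^2]\le C\|E_kF\|_3^2\le C\|E_kF\|_2^{2/3}\|F\|_4^{4/3}.$$
We always have $\|E_kF\|_2\le\|F\|_4$. In the mixing case, the Markov property also gives $\|E_kF\|_2\le\rho^{\lfloor(t-k-1)/m\rfloor}\|F\|_4$ for $k<t$, and $1+m/(1-\rho^{2/3})\le3\tau$. For either kind of memory bound, therefore,
$$\mathbb EA_t(\varphi)^2\le C\tau\|G_t\varphi\|_4^2/N\le C\tau\|\varphi\|_6^2/N\qquad\text{if }\nu_t(\varphi)=0.\tag{B.5}$$

Since $Q_{k,t}(1/G_t)=1/G_k$, the sequence $X_t=A_t(1/G_t)$ is a martingale in $t$. By (B.4) and Lemma 1(ii),
$$\mathbb EX_T^2\le\frac2N\sum_kE\frac{(G_k-1)^2}{G_k}\le\frac CN\sum_k\sigma_k^2.$$
Let $\Omega$ be the event that $|X_t|\le\frac14$ and $|A_t(1-1/G_t)|\le\frac14$ for all $t$. Doob's inequality, (B.5) and a union bound give the stated probability.

On $\Omega$, we have $|U_t-1|\le\frac12$ for all $t\le T$, by induction. Indeed, the term $k=t$ in (B.3) vanishes for $\varphi=1$. So if $U_k\le2$ for all $k<t$, then $U_t-1=A_t(1)=X_t+A_t(1-1/G_t)$. It follows that, on $\Omega$,
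$$\nu_t^N(\varphi)-\nu_t(\varphi)=A_t(\varphi-\nu_t(\varphi))/U_t,\qquad\hat Z/Z-1=U_T\nu_T^N(1/G_T)-1=X_T.$$
Both estimates follow, since $|\nu_t(\varphi)|\le C\|\varphi\|_6$. ∎

### B.3. One regression

Let $\omega\in(0,1/(64K)]$ and $\eta=\omega/\sqrt\tau$. The constants $C$ never depend on $\omega$, and "$\omega$ small" means $\omega\le1/C$.

Consider iteration $i\ge1$. Unprimed quantities refer to $\lambda_i$ and the new policy. Primed quantities refer to $\lambda_{i-1}$ and $\psi^{(i-1)}$. The regressions use the empirical measures of the preceding run, which we denote by $\hat\nu_t$ and which approximate $\nu_t'=G_t'\xi_t'$. Assume that
$$\Delta\le\eta\qquad\text{and}\qquad\sigma_t'\le\eta\ \text{ for all }t.\tag{B.6}$$

Let $R_t=d\xi_t'/d\xi_t$. As $\|R_t\|_4\le2$, Hölder's inequality gives $\|\varphi\|_6'\le2\|\varphi\|_8$. Since $E'R_t^3=ER_t^4\le16$, it also gives
$$\|R_t(G_t'-1)B_t\|_2^2=E'[R_t(G_t'-1)^2B_t^2]\le\|R_t\|_3'\,\big(\|G_t'-1\|_6'\,\|B_t\|_6'\big)^2\le C\eta^2.$$
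Together with $\|(R_t-1)B_t\|_2\le C\eta$, this shows that the density $d\nu_t'/d\xi_t=R_tG_t'$ satisfies
$$\|(R_tG_t'-1)B_t\|_2\le C\eta.\tag{B.7}$$

Let $\mathcal T_t$ consist of $B_tW_t$ and of all products of an entry of $u_t$ with an entry of
$$Y_t,\qquad(\mathrm{Id}-\Pi_t)E_tY_{t+1},\qquad\text{or}\qquad\mathrm{Cov}(Y_{t+1}|s_t).$$
This is a deterministic set of at most $C$ functions. By (B.2) and the bound $|\Pi_t\varphi|\le B_t\|\varphi\|_2$, each has $L^8$ norm at most $C$. Apply Lemma 2 to the preceding run, conditionally on its policy. With probability at least $1-C(T+1)\tau^3/(\omega^2N)$,
$$|\hat\nu_t(\varphi)-\nu_t'(\varphi)|\le\omega/\tau\qquad\text{for all }t\text{ and all }\varphi\in\mathcal T_t.\tag{B.8}$$
On this event the remaining estimates are deterministic. The dependence between the regression targets and the particles therefore causes no difficulty.

Define $v_t=E_th_{t+1}$, $v_t^\perp=v_t-\Pi_tv_t$, and
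$$V_t=\|h_t\|_2^2,\qquad D_t=\|\tilde h_{t+1}\|_2^2+\|v_t^\perp\|_2^2,\qquad S_t=D_t+b_t^2+b_{t+1}^2+V_{t+1}/\tau.$$
Thus $D_t$ is the part of the squared error that conditioning and projection remove. It will absorb the perturbations.

**Lemma 3.** *Suppose that (B.6) and (B.8) hold, that $\omega$ is small, and that $\sigma_{t+1}\le\eta$. Then the regression at time $t$ has a unique solution, and*
$$V_t+D_t\le V_{t+1}+a_t^2+C\omega S_t,\tag{B.9}$$
$$\|h_t-h_{t+1}\|_2^2\le3(a_t^2+D_t)+C\omega S_t.\tag{B.10}$$

*Proof.* By (B.7) and (B.8), the Gram matrix $\hat\nu_t(u_tu_t^\top)$ is within $C\eta\le\frac12$ of the identity in operator norm. Hence the empirical fit $\hat\Pi_t\varphi$ of a function $\varphi$ is unique, and $\|\hat\Pi_t\varphi\|_2\le2|\hat\nu_t(u_t\varphi)|$.

Up to a constant, the target (5) equals $\log\psi_t^*+\log E_te^{h_{t+1}}$. By Lemma 1(iii), this is $\Pi_t\log\psi_t^*+\Pi_tv_t+\varphi_1+\varphi_2$, where
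$$\varphi_1=v_t^\perp-d_t+\tfrac12E_t\tilde h_{t+1}^2,\qquad|\varphi_2|\le\sigma_{t+1}^3W_t.$$
The fit reproduces elements of $\mathbb L_t$. Therefore
$$h_t=d_t+\Pi_tv_t+z_t,\tag{B.11}$$
where $z_t\in\mathbb L_t$ is $\hat\Pi_t(\varphi_1+\varphi_2)$ minus its mean. We bound $\hat\nu_t(u_t(\varphi_1+\varphi_2))$ in four parts.

First, $v_t^\perp-d_t$ is orthogonal to $\mathbb L_t$, so (B.7) gives
$$|\nu_t'(u_t(v_t^\perp-d_t))|\le C\eta(\sqrt{D_t}+a_t).$$

Second, $\|\tilde h_{t+1}\|_4\le C\sigma_{t+1}$, and (B.7) gives
$$|\nu_t'(u_tE_t\tilde h_{t+1}^2)|\le\|B_t\|_4\|\tilde h_{t+1}\|_4\|\tilde h_{t+1}\|_2+C\eta\|\tilde h_{t+1}\|_4^2\le C\eta\sqrt{D_t}+C\eta^2\sigma_{t+1}.$$

Third, by Lemma 1(i), each entry of $u_t\varphi_1$ is a linear combination of elements of $\mathcal T_t$ with coefficients of size at most $b_t+\sigma_{t+1}$. Hence
$$|(\hat\nu_t-\nu_t')(u_t\varphi_1)|\le C(\omega/\tau)(b_t+\sigma_{t+1}).$$

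Fourth, $\hat\nu_t(B_tW_t)\le1+\nu_t'(B_tW_t)\le C$, so $|\hat\nu_t(u_t\varphi_2)|\le C\eta^2\sigma_{t+1}$.

Since $a_t\le b_t$ and $\eta^2\le\omega/\tau=\eta/\sqrt\tau$, these four bounds yield
$$\|z_t\|_2\le C\eta\big(\sqrt{D_t}+b_t+\sigma_{t+1}/\sqrt\tau\big)\le C\eta\sqrt{S_t}.$$

The decomposition $h_{t+1}=\Pi_tv_t+v_t^\perp+\tilde h_{t+1}$ is orthogonal. Thus $\|\Pi_tv_t\|_2^2=V_{t+1}-D_t\le\tau S_t$. As $d_t$ is orthogonal to $\mathbb L_t$, (B.11) gives
$$V_t\le a_t^2+V_{t+1}-D_t+2\sqrt{\tau S_t}\,\|z_t\|_2+\|z_t\|_2^2.$$
This proves (B.9), because $\eta\sqrt\tau=\omega$. Finally, $h_t-h_{t+1}=d_t-(v_t^\perp+\tilde h_{t+1})+z_t$, which proves (B.10). ∎

### B.4. Summation over time

**Lemma 4.** *Suppose that (B.9) and (B.10) hold at times $t,\dots,T$ and that $\omega$ is small. Then $V_t\le612\,\tau b^2$. If $t=0$, then also $V_0+\sum_kS_k\le C\sum_kb_k^2$.*

*Proof.* All sums run over $t\le k\le T$. Suppose first that $\tau=T+1$. Summing (B.9) shows that $\sum D_k$ and each $V_j$ with $j\ge t$ are at most $\sum b_k^2+C\omega\sum S_k$. By the definition of $S_k$,
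$$\sum S_k\le4\sum b_k^2+2C\omega\sum S_k.$$
For small $\omega$, this gives $\sum S_k\le8\sum b_k^2$ and $V_t\le3\sum b_k^2$. Both claims follow.

In the mixing case, $E_{k+m}h_{k+m+1}$ is a centered function of $s_{k+m}$. Hence $E(h_kh_{k+m+1})\le\rho\sqrt{V_kV_{k+m+1}}$, which also holds trivially when $k+m+1>T$. Therefore
$$(1-\rho)V_k\le\|h_k-h_{k+m+1}\|_2^2\le(m+1)\sum_{j=k}^{k+m}\|h_j-h_{j+1}\|_2^2.$$

Take $\beta\in[1-1/(408\tau),1]$ and write $\langle V\rangle=\sum\beta^{k-t}V_k$, and likewise for other sequences. Since $\beta^m\ge\frac12$, the last display and (B.10) give
$$\langle V\rangle\le8\tau\big(3\langle D+b^2\rangle+C\omega\langle S\rangle\big),$$
where $b^2$ inside brackets denotes the sequence $(b_k^2)$. Also $\langle S\rangle\le\langle D\rangle+3\langle b^2\rangle+2\langle V\rangle/\tau$. For small $\omega$, these two inequalities imply
$$\langle S\rangle\le102\,\langle D+b^2\rangle.\tag{B.12}$$

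Now sum (B.9) with weights $\beta^{k-t}$. We have
$$\sum\beta^{k-t}(V_k-V_{k+1})=V_t-(1-\beta)\sum\beta^{k-t}V_{k+1}$$
and $V_{k+1}\le\tau S_k$. Hence
$$V_t+\langle D\rangle\le\langle b^2\rangle+\big((1-\beta)\tau+C\omega\big)\langle S\rangle.$$
If $C\omega\le1/408$, then (B.12) gives $V_t+\frac12\langle D\rangle\le\frac32\langle b^2\rangle$. The choice $\beta=1-1/(408\tau)$ proves the first claim. The choice $\beta=1$, together with (B.12), proves the second. ∎

### B.5. Proof of Theorem 2

Take $\omega=\epsilon/C_*$, where $C_*$ is a sufficiently large constant of the type $C$. Take $c$ small enough that (8) implies $\Delta\le\eta$ and $b\le\omega/(26\tau)$, and that the failure probabilities in (B.8) and Lemma 2 are each at most $\delta/(2I+2)$.

We show by induction on $i$ that $\sigma_t^{(i)}\le\eta$ for all $t$, provided that (B.8) holds at iterations $1,\dots,i$. At $i=0$, we have $\psi^{(0)}=\psi^{*(0)}=1$, so every $\sigma_t^{(0)}$ vanishes.

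If the claim holds at $i-1$, then (B.6) holds, and we argue backward in time from $\sigma_{T+1}=0$. Suppose that $\sigma_k\le\eta$ for all $k>t$. Lemma 3 applies at all times $k\ge t$, so Lemma 4 gives
$$\sigma_t\le b+\sqrt{612\,\tau}\,b\le26\sqrt\tau\,b\le\eta.$$
This closes both inductions. Lemma 1(i) shows that each $q_t(\psi_t^{(i)})$ is almost everywhere finite, so all steps are well defined.

Consider now the last temperature. Summing (B.9) and using Lemma 4 gives
$$\sum_t\|\tilde h_t\|_2^2\le V_0+\sum_tD_t\le\sum_ta_t^2+C\omega\sum_tb_t^2.\tag{B.13}$$
Since $V_{t+1}\le\tau S_t$, Lemma 4 also gives
$$\sum_t\sigma_t^2\le C\tau\sum_tb_t^2.\tag{B.14}$$

By (B.1), the inequality $\log x\le x-1$, and $E\tilde h_t=0$,
$$\mathrm{KL}(\pi\,|\,q^\psi)=\sum_tE\log E_{t-1}e^{\tilde h_t}\le\sum_t\Big(\tfrac12\|\tilde h_t\|_2^2+\tfrac16E\big[|\tilde h_t|^3e^{|\tilde h_t|}\big]\Big).$$
Jensen's inequality gives $e^{|\tilde h_t|}\le H_tE_{t-1}H_t$. Hence
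$$E\big[|\tilde h_t|^3e^{|\tilde h_t|}\big]\le\|\tilde h_t\|_2\|\tilde h_t\|_8^2\|H_t\|_8^2\le C\eta\,\sigma_t\|\tilde h_t\|_2.$$
By Cauchy–Schwarz, (B.13) and (B.14), these terms sum to at most $C\eta\sqrt\tau\sum_tb_t^2=C\omega\sum_tb_t^2$. With (B.13), this proves (9) once $C_*$ is large enough.

Finally, apply Lemma 2 to the last run, conditionally on $\psi^{(I)}$. By (B.14) and Markov's inequality, (10) holds on $\Omega$ outside an event of probability $\delta/2$, after decreasing $c$ if necessary. The $I$ events (B.8) and the final event $\Omega$ fail with total probability at most $\delta/2$. ∎

## C. Proofs for the applications

We use the following results of Brascamp and Lieb (1976). If a density $e^{-\Psi}$ satisfies $\nabla^2\Psi\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$, then its marginals satisfy the same bound, and $\mathrm{Var}(\varphi)\le\kappa^{-1}E|\nabla\varphi|^2$. Upper bounds on $\nabla^2\Psi$ also pass to marginals, by differentiation under the integral. In one dimension, $\Psi''\le\kappa'$ implies a variance of at least $1/\kappa'$, by the Cramér–Rao inequality.

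**Proof of Proposition 2.** Here $C$ depends only on $(\alpha,\kappa_1,\kappa_2)$. We show that $K,\tau\le C$, that $b\le C\gamma$ for small $\gamma$, and that $\Delta\le C/I$ for large $I$. Theorem 2 with $\epsilon=\frac12$ then gives the result. Put $\ell_0=0$ and $\kappa=(1-|\alpha|)^2$.

*Tails.* For every $\lambda$, the potential $\Psi=-\log\pi$ has Hessian between $\kappa\,\mathrm{Id}$ and $(4+2\kappa_2)\mathrm{Id}$. Choose $t$ to maximize $|Es_t|$. Convexity of $\ell_t$ gives
$$\mathrm{sign}(Es_t)\,E\ell_t'(s_t)\ge-\kappa_1-2\kappa_2\kappa^{-1/2}.$$
The identity $E\,\partial\Psi/\partial s_t=0$ then yields $\kappa|Es_t|\le\kappa_1+2\kappa_2\kappa^{-1/2}$. So all means are bounded. With the Hessian bounds, this places the densities of $s_t$ and $x_t$ between fixed multiples of two centered Gaussian densities. Hence $|u_t|\le C(1+s_t^2)$ and $K\le C$.

*Approximation.* The curvature $j_t=-(\log\psi_t^*)''$ satisfies $j_T=\lambda\ell_T''$ and
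$$j_t(s)=\lambda\ell_t''(s)+\alpha^2\{1-\mathrm{Var}(s_{t+1}|s_t=s)\}.$$
If $j_{t+1}\ge0$, this variance lies between $1/(1+\sup j_{t+1})$ and $1/(1+\inf j_{t+1})$. By induction, $j_t\ge0$ and $\sup j_t-\inf j_t\le2\gamma/(1-\alpha^2)$. Thus $\log\psi_t^*$ is within $C\gamma s_t^2$ of a quadratic. It follows that $|d_t|\le C\gamma(1+s_t^2)$, and that $b\le C\gamma$ for small $\gamma$.

*Memory.* For bounded $\varphi$, let $\bar\varphi(s)=E[\varphi(s_{t+1})|s_t=s]$. Then $\bar\varphi'(s)=\alpha\,\mathrm{Cov}(\varphi(s_{t+1}),s_{t+1}|s_t=s)$. The conditional variance of $s_{t+1}$ is at most one, so
$$\kappa\,\mathrm{Var}(\bar\varphi)\le E(\bar\varphi')^2\le E\,\mathrm{Var}(\varphi|s_t)=\mathrm{Var}(\varphi)-\mathrm{Var}(\bar\varphi).$$
By density in $L^2$, we may take $m=1$ and $\rho=(1+\kappa)^{-1/2}$.

*Schedule.* Given $s_k=s$, each neighboring state has a density proportional to $\exp(\alpha sz-\Theta(z))$ for some $\Theta$ with $\Theta''\ge1$. For $s_{k+1}$, this follows from $j_{k+1}\ge0$. For $s_{k-1}$, it holds if the filtering potential at time $k-1$ has curvature at least $1-\alpha^2$. That bound holds at time zero. It propagates because the predictive curvature is $1-\alpha^2\mathrm{Var}(s_{k-1}|s_k)$ and $\ell_k$ is convex.

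Increasing the linear coefficient in such a density by $r>0$ moves each quantile up by at most $r$. Indeed, the new law lies between the old law and its translate by $r$ in the likelihood ratio order. Paths conditioned on $x_t=x$ and on $x_t=x'$ can therefore be coupled so that $|s_k-s_k'|\le|\alpha|^{n_k}|x-x'|$, where $n_k$ is the distance from $k$ to $\{t-1,t\}$.

Take $x'\sim\xi_t$ and use $|\ell_k'(s)|\le\kappa_1+2\kappa_2|s|$. This gives
$$|\partial_\lambda\log\xi_t(x)|=\Big|\sum_k\big(E[\ell_k(s_k)|x_t=x]-E\ell_k(s_k)\big)\Big|\le C(1+|x|^2).$$
Integrating over a step of length $1/I$ and using the Gaussian tails gives $\Delta\le C/I$ for large $I$. ∎

**Proof of Proposition 3.** (i) Put $\mu=\lambda n^4$. The smoothing law of $s_1$ is proportional to $e^{\Gamma(s)}\mathcal N(ds;\mu,1)$, where $\Gamma(s)=\mu n^{-2}(\zeta(s)-\zeta(\mu))$. We claim that
$$|\Gamma(s)|\le8\{1+(s-\mu)^2\}/n.\tag{C.1}$$

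For $\mu\le2n$, this holds because $\zeta$ is 1-Lipschitz. For $\mu>2n$, we have $|\Gamma|\le2\mu/n$, and $\Gamma$ vanishes on $[n,\ n^4+n^2-n]$. To the left of this interval $|s-\mu|\ge\mu/2$, and to its right $(s-\mu)^2\ge\mu/4$. This proves (C.1).

For large $n$, the density of $s_1-\mu$ thus lies between fixed multiples of two centered Gaussian densities, so $K=O(1)$. Since $\log\psi_1^*-\Gamma$ is affine, (C.1) also gives $b=O(1/n)$. The function $\log g$ is $2n^4$-Lipschitz. With $I=n^5$, successive log-density ratios are therefore $(2/n)$-Lipschitz, and $\Delta=O(1/n)$. Apply Theorem 2 with $\tau=2$ and $\epsilon=\frac12$.

(ii) Put $\mu_*=n^4+n^2$. On both $[-n,n]$ and $[\mu_*-n,\mu_*+n]$, the function $\log g$ is affine with slope $\mu_*$. If all particles lie in the same one of these intervals, the regression returns that affine function, and the next proposal is $\mathcal N(\mu_*,1)$.

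The first proposal is $\mathcal N(0,1)$. By a union bound over the $NI$ Gaussian draws, the final proposal is $\mathcal N(\mu_*,1)$ with probability at least $1-2NIe^{-n^2/2}$. By (C.1), the mean of $s_1$ under $\pi$ is $n^4+O(1)$. The variational formula for KL, applied to linear functions, now gives a divergence of at least $\frac12(Es_1-\mu_*)^2\ge n^4/4$ for large $n$. ∎
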